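# Information-Theoretic Joint Measurement Design for Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projections that balance label information against signal information are normally designed for one sample at a time. We ask whether it helps to measure independent samples jointly, in the bottleneck regime and with measurement noise allowed to be arbitrarily small. It is shown that it does not help under Gaussian noise when each class is a single Gaussian. For mixtures the answer changes. For almost every finite constellation in $\mathbb R^n$, one scalar linear measurement of a long block conveys any prescribed nonlinear feature of the samples, while disclosing asymptotically at most $1/n$ additional bit per sample. This holds for both Gaussian and Poisson measurements, the latter for nonnegative signals. For Gaussian measurements the constant $1/n$ is sharp. The optimal metric is determined exactly for two shifted grids, and asymptotically for a rare class against a generic background. For two large random point clouds the loss is shown to be of order $1/n$.

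**Index Terms**—Information-theoretic metric, information bottleneck, projection design, Gaussian mixture model, interference alignment

## 1 Introduction

Linear projections are among the simplest features that a sensor can implement, and mutual information is a common criterion for choosing them [1], [2]. Wang *et al.* [1] proposed the information-theoretic metric (ITM) $I(X;\tilde Y)-\beta I(Y;\tilde Y)$, in which $X$ is a label, $Y\in\mathbb R^n$ is a signal, and $\tilde Y$ is a noisy linear measurement of $Y$. For $0<\beta<1$ this is the information bottleneck (IB) [3], restricted to linear encoders. A distinctive choice in [1] is to model each class by a Gaussian mixture, where earlier discriminant methods [2] use one Gaussian per class.

The design in [1] measures each sample by itself. This is natural, because the unrestricted IB gains nothing from encoding independent samples together [4], [5]. However, the proof of that fact replaces a block encoder by single-sample encoders that need not be linear. We therefore ask: *does it help to let one linear measurement mix independent samples, and if so, how much of the gap to nonlinear features can be closed?*

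Earlier work treats other aspects of linearity. For jointly Gaussian $(X,Y)$, linear encoders already solve the IB [6]. For other sources, Gaussian solutions have been combined with nonlinear preprocessing [7], and linear encoders with stable noise have been shown to be suboptimal for stable sources [8]. Linear block maps can compute modular sums [10] and compress losslessly over the reals [11]. In contrast, for lossy compression of a Bernoulli source, linear maps over the binary field do no better than time sharing [12]. We are not aware of previous work on the question above.

In this paper we show that the answer turns on the use of mixtures. With one Gaussian per class, joint measurement gains nothing under Gaussian noise. When $Y$ lies on a finite constellation, the limit of a mixture with narrow components, the gain can be large. For almost every constellation, a single projection of a long block comes within $\beta/n$ of the best deterministic nonlinear feature. If $X$ is a function of $Y$, it therefore comes within $\beta/n$ of the unrestricted IB. This can happen for sources on which the best separate design is to measure nothing.

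We also prove converses for the Gaussian measurement model, valid for all block lengths and all matrices. They give an exact solution for two shifted grids and an asymptotically exact solution for a rare class. They also determine the order of the loss for two random point clouds. All of these results allow arbitrarily small noise and arbitrarily long blocks.

The construction adapts interference alignment. The use of nearly invariant families of monomials is due to Cadambe and Jafar [13], and separation by rational independence to Etkin and Ordentlich [14] and Motahari *et al.* [15]; see [16] for an entropy formulation. Losses inversely proportional to a dimension also occur in multi-antenna channels [17], [18]. In those problems the transmitter chooses its alphabet. Here the alphabet and its distribution are given, and what is aligned is the within-class variation of the data.

Section 2 states the problem. Section 3 presents the joint design, and Section 4 gives the converses and exact solutions. Section 5 works out an explicit example, and Section 6 concludes. Proofs are collected in the Appendix.

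## 2 Information-Theoretic Framework for Joint Measurements

### 2.1 Problem Statements

Let $(X_i,Y_i)$, $i=1,\dots,k$, be independent copies of $(X,Y)$, where $Y\in\mathbb R^n$ and $\mathbb E\|Y\|^2<\infty$. Write $Y^k\in\mathbb R^{nk}$ for the stacked signals. A joint Gaussian measurement is

$$\tilde Y=\Phi Y^k+N=\sum_{i=1}^k\Phi_iY_i+N,\qquad \Phi\in\mathbb R^{m\times nk}, \tag{1}$$

with independent noise $N\sim\mathcal N(0,I_m)$. For nonnegative $\Phi$ and $Y$, the Poisson counterpart is $\tilde Y\sim\mathrm{Pois}(\Phi Y^k+\lambda)$, with a fixed dark current $\lambda$. Model (1) is meant unless stated otherwise.

Throughout, $0<\beta<1$ and logarithms are to base 2. We write $H_2$ for the binary entropy function and $x_+=\max\{x,0\}$. The ITM of a block is

$$\begin{aligned}\mathcal{ITM}(\Phi,\beta)&=I(X^k;\tilde Y)-\beta I(Y^k;\tilde Y)\\&=(1-\beta)I(X^k;\tilde Y)-\beta I(Y^k;\tilde Y|X^k).\end{aligned} \tag{2}$$

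The second form shows that the design pays for within-class information. The optimal values per sample are

$$V_k(\beta)=\frac1k\sup_{m,\Phi}\mathcal{ITM}(\Phi,\beta),\qquad V_\infty(\beta)=\sup_kV_k(\beta). \tag{3}$$

Thus $V_1$ is the value of separate measurement.

The scale of $\Phi$ is free in (3). This is the low-noise limit of the energy-constrained problem in [1]. A matrix with one row, such as those constructed below, can be normalized to satisfy both the energy and the orthonormality constraints of [1], with the noise level rescaled accordingly.

### 2.2 Connections to the Information Bottleneck

We compare (3) with the unrestricted IB and with the deterministic IB [9]:

$$V_{\rm IB}(\beta)=\sup_{P_{W|Y}}\{I(X;W)-\beta I(Y;W)\},$$

$$V_{\rm det}(\beta)=\sup_{T=f(Y)}\{I(X;T)-\beta H(T)\}.$$

Additivity of the IB [4], [5] gives $V_1\le V_k\le V_\infty\le V_{\rm IB}$. If $X$ is a finite-valued function of $Y$, then $V_{\rm det}=V_{\rm IB}=(1-\beta)H(X)$.

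### 2.3 Finite Constellations

A *constellation* is the support of a finite-valued $Y$. It is *generic* if the coordinates of all its points are algebraically independent over $\mathbb Q$. Lebesgue-almost every constellation of a given size is generic.

Constellations describe the narrow-component limit of the mixture model, in the following sense.

**Proposition 1.** *Let $Y$ be finite-valued. Let $V_k^\sigma$ be the value (3) for the source $(X,Y+\sigma N')$, where $N'\sim\mathcal N(0,I_n)$ is independent of $(X,Y)$. For every $1\le k\le\infty$, we have $V_k^\sigma(\beta)\le V_k(\beta)$, and $V_k^\sigma(\beta)\to V_k(\beta)$ as $\sigma\to0$.*

A feature $T=f(Y)\in\{0,\dots,r\}$ partitions the constellation into nonempty cells. Choose a point $c_t$ in cell $t$. Define the within-cell displacement and the cell offsets by

$$D=Y-c_T,\qquad \delta_{t,l}=(c_t-c_0)_l\quad(1\le t\le r,\ 1\le l\le n).$$

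Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coordinates of the possible values of $D$. We call $T$ *alignable* if $1$ and the $nr$ numbers $\delta_{t,l}$ are linearly independent over $\mathbb F$.

## 3 Design of Joint Measurements

### 3.1 Achievable Performance

**Theorem 1.** *Let $Y\in\mathbb R^n$ be finite-valued, and let $T=f(Y)$ be alignable, with $\pi_t=P(T=t)$. For every $u\ge0$ and $\eta>0$, there are a block length $k$ and a nonnegative matrix $\Phi$ with one row such that*

$$\frac1kH(T^k|\tilde Y)\le\sum_{t=1}^r\big(H_2(\pi_t)-u\big)_++\eta,\qquad \frac1kI(Y^k;\tilde Y|T^k)\le\frac un+\eta. \tag{4}$$

*Consequently,*

$$V_\infty(\beta)\ge I(X;T)-\beta H(T)-\frac{\beta u}{n}-(1-\beta)\sum_{t=1}^r\big(H_2(\pi_t)-u\big)_+. \tag{5}$$

*If $Y$ is nonnegative, the same statements hold for the Poisson model.*

Taking $u=\min\{1,H(T)\}$ makes the sums vanish. The measurement then conveys all but a vanishing fraction of the feature information. The additional information that it discloses is asymptotically at most $\min\{1,H(T)\}/n$ bits per sample, however many points the cells contain.

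**Corollary 1.** *On a generic constellation every feature is alignable. Hence, for every joint distribution of $(X,Y)$ with $Y$ on that constellation,*

$$V_\infty(\beta)\ge V_{\rm det}(\beta)-\frac\beta n. \tag{6}$$

*Moreover, for every stochastic encoder $P_{W|Y}$ with $R=I(Y;W)$,*

$$V_\infty(\beta)\ge I(X;W)-\beta\Big(R+\log(R+1)+4+\frac1n\Big). \tag{7}$$

### 3.2 Construction of the Projection

Let $\mathcal D$ be the set of absolute values of the nonzero coordinates of the possible values of $D$. Let $\mathcal A_s$ be the $\mathbb Q$-span of all products of at most $s$ elements of $\mathcal D$, including the empty product. Given $\tau>0$ and an integer $L$, the design is as follows.

1) Choose $s$ with $\dim\mathcal A_{s+1}\le(1+\tau)\dim\mathcal A_s$. Choose a basis $\gamma_1,\dots,\gamma_G$ of $\mathcal A_s$ consisting of such products.

2) Choose hashing weights $w_1,\dots,w_L\in\{1,\dots,Q\}$, where $Q=\lceil2^{Lu}\rceil$.

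3) Index $k=GnL$ samples by triples $(a,l,i)$, and form

$$Z=\sum_{a=1}^G\sum_{l=1}^n\sum_{i=1}^L\gamma_aw_i\,(Y_{a,l,i})_l. \tag{8}$$

4) Set $\Phi Y^k=\alpha Z$, with a large gain $\alpha$.

Step 1 confines the within-cell variation of the whole block to about $G$ integers of about $Lu$ bits each. The feature, on the other hand, is carried along different offsets $\delta_{t,l}$ for different coordinates $l$. Each cell indicator thus receives $nG$ separate hashes, which accounts for the factor $1/n$.

## 4 Theoretical Analysis

We now bound what joint measurement can achieve in model (1). The first result shows that the gain is limited by the entropy of the mixture within each class.

**Theorem 2.** *Suppose that $Y$ is Gaussian, possibly degenerate, given $X$ and a finite-valued component index $J$. Then*

$$V_1(\beta)\le V_\infty(\beta)\le V_1(\beta)+\beta H(J|X). \tag{9}$$

*In particular, $V_\infty=V_1$ if each class is a single Gaussian, with arbitrary class means and covariances.*

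The next theorem solves the separate, joint and unrestricted problems exactly for one family of sources. It shows that the constant in (6) cannot be improved in any dimension.

**Theorem 3.** *Let $Y=U+X\delta$, where $X$ is a fair bit and $U$ is independent and uniform on $\{0,\dots,2^b-1\}^n$, with $b\ge1$ an integer. Suppose that $1,\delta_1,\dots,\delta_n$ are linearly independent over $\mathbb Q$ and that $\|\delta\|_2\le1$. Then $V_{\rm IB}(\beta)=1-\beta$ and*

$$V_\infty(\beta)=\Big(1-\beta-\frac\beta n\Big)_+. \tag{10}$$

*There is $\theta_b>0$, depending only on $b$, such that if also $\|\delta\|_1^2\le\theta_b$, then*

$$V_1(\beta)=(1-\beta-\beta b)_+. \tag{11}$$

Sharpness is not special to grids. When one class is rare, the bound (5) is asymptotically exact for almost every geometry.

**Theorem 4.** *Fix a finitely supported distribution $P_0$ on $\mathbb R^n$ whose support lies in no affine hyperplane. Fix distinct points $v_1,\dots,v_r$ outside that support, and positive weights $a_j$ summing to one. Let $X=0$ and $Y\sim P_0$ with probability $1-\varepsilon$, and let $X=1$ and $Y=v_j$ with probability $\varepsilon a_j$. Define*

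$$\psi(\beta)=\max_{u\ge0}\Big\{(1-\beta)\sum_{j=1}^r\min\{a_j,u\}-\frac{\beta u}{n}\Big\}.$$

*For each fixed $\beta$, we have $V_1(\beta)=0$ for all sufficiently small $\varepsilon$, and*

$$\limsup_{\varepsilon\to0}\frac{V_\infty(\beta)}{\varepsilon\log(1/\varepsilon)}\le\psi(\beta). \tag{12}$$

*If the constellation is generic, the ratio in (12) converges to $\psi(\beta)$.*

Finally, we consider balanced classes that have no geometric structure to distinguish them.

**Theorem 5.** *Fix $n$, and draw two independent infinite sequences of independent $\mathcal N(0,I_n)$ points. Let $X$ be a fair bit and, given $X=x$, let $Y$ be uniform on the first $M$ points of sequence $x$. Almost surely, $V_{\rm IB}(\beta)=1-\beta$ and the following statements hold.*

*(i) For each $\beta$, $V_1(\beta)=0$ for all sufficiently large $M$.*

*(ii) For all sufficiently large $M$ and all $\beta$,*

$$\Big(1-\beta-\frac\beta n\Big)_+\le V_\infty(\beta)\le\Big(1-\beta-\frac{\beta}{24n+64}\Big)_+. \tag{13}$$

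### 4.1 Discussion

It was shown in [1] that the zero matrix is optimal for $\beta>1$. The results above locate the value of $\beta$ at which measuring actually stops being useful. For the grids of Theorem 3 with small $\delta$, this threshold is $1/(b+1)$ for separate measurement, $n/(n+1)$ for joint measurement, and $1$ for unrestricted encoders. Joint measurement therefore removes the dependence on the size of the mixture altogether.

The same example, with $n=1$, $J=U$ and $\beta\le1/(b+1)$, gives $V_\infty-V_1=\beta(H(J|X)-1)$. Hence the coefficient of $H(J|X)$ in (9) is also optimal.

Theorem 4 has a water-filling form. All rare points share one level $u$, which is paid for only once. Points with $a_j\le u$ are identified completely, to leading order, and more frequent points only in part. The limit $\psi(\beta)$ is positive exactly when $\beta<nr/(nr+1)$.

## 5 An Explicit Example

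For the grids of Theorem 3, the design requires no random choice. Take $G=1$, $\gamma_1=1$ and $w_i=2^{i-1}$, so that $k=nL$ and

$$Z=\sum_{l=1}^n\delta_l\Big(\sum_{i=1}^L2^{i-1}X_{l,i}\Big)+\sum_{l=1}^n\sum_{i=1}^L2^{i-1}(U_{l,i})_l.$$

Rational independence shows that $Z$ determines each integer in parentheses, and hence all $nL$ labels. The last sum takes at most $n2^b(2^L-1)$ values. Therefore

$$V_{nL}(\beta)\ge1-\beta-\beta\,\frac{b+\log n+\log(2^L-1)}{nL}.$$

The gain is already present with two samples. For $n=2$ and $L=1$, the measurement is simply $(Y_1)_1+(Y_2)_2$. With $b=4$ and $\delta$ small, it gives $V_2(\beta)\ge1-3.5\beta$, whereas $V_1(\beta)=(1-5\beta)_+$. At $\beta=1/4$, no measurement of one sample has positive ITM, but this sum of two independent samples does.

## 6 Conclusions

We have studied the ITM when a linear measurement may mix independent samples. Under Gaussian noise, mixing is useless with one Gaussian per class. For almost every finite constellation, it brings linear measurements within $1/n$ bit per sample of any deterministic nonlinear feature, and this constant is optimal in the Gaussian model.

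These are information-theoretic limits. The general construction uses long blocks and very high precision, and no efficient decoder is claimed. The gain at a prescribed noise level, the exact constant in (13), and converses for the Poisson model remain open.

## Appendix A: Proofs of Theorems

Fix $k$ and $\Phi$. For a square-integrable random vector $\xi\in\mathbb R^{nk}$ and a side variable $A$, jointly independent of $N$, define

$$\mathcal I(\xi|A)=I(\xi;\Phi\xi+N|A)=h(\Phi\xi+N|A)-h(N).$$

This quantity does not increase under further conditioning. It is unchanged if a function of $A$ is added to $\xi$.

For a scalar sequence $B=(B_i)$ and vectors $E=(E_i)$ in $\mathbb R^n$, write $BE=(B_1E_1,\dots,B_kE_k)$. If all the $E_i$ equal $d$, write $Bd$.

By [20], $s\mapsto\mathcal I(\sqrt s\,\xi)$ is nondecreasing and concave, and it vanishes at zero. For a fair bit $B$ and scalar noise, put $g(s)=I(B;\sqrt sB+N)$. Then $g(s)\le\frac12\log(1+s/4)\le s$.

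The following lemma collects standard facts. Part (d) is the submodularity of the entropy of sums [22].

**Lemma 1.**

*(a) $\mathcal I(\xi)-\mathcal I(\xi|A)=I(A;\Phi\xi+N)\le I(A;\xi)$.*

*(b) For arbitrarily dependent $\xi_l$ and constants $c_l$,*
$$\mathcal I\Big(\sum_lc_l\xi_l\Big)\le\max\Big\{1,\sum_lc_l^2\Big\}\sum_l\mathcal I(\xi_l).$$

*(c) If $\xi_1,\dots,\xi_R$ are i.i.d. and $c^2\le R$, then $\mathcal I(c\xi_1)\le\mathcal I(\xi_1+\dots+\xi_R)$.*

*(d) If $\xi,\xi',\xi''$ are independent, then*
$$0\le\mathcal I(\xi+\xi'+\xi'')-\mathcal I(\xi+\xi')\le\mathcal I(\xi+\xi'')-\mathcal I(\xi).$$

**Proof.** Part (a) follows from the definition and data processing.

For (b), monotonicity and concavity in $s$ reduce the claim to the case $\sum c_l^2=1$. Let $O_l=\Phi\xi_l+N_l$, with independent standard Gaussian noises. Then $\sum c_lO_l$ is a measurement of $\sum c_l\xi_l$ of the form (1). Its information is at most $h((O_l)_l)-\sum_lh(N_l)\le\sum_l\mathcal I(\xi_l)$.

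For (c), let $O_l=\sqrt R\,\Phi\xi_l+N_l$. The entropy power inequality [21] gives $h(R^{-1/2}\sum_lO_l)\ge h(O_1)$. This says that $\mathcal I(\sum_l\xi_l)\ge\mathcal I(\sqrt R\,\xi_1)$, and the latter is at least $\mathcal I(c\xi_1)$.

In (d), the two differences are $I(\xi'';\Phi(\xi+\xi'+\xi'')+N)$ and $I(\xi'';\Phi(\xi+\xi'')+N)$. Data processing compares them. □

**Proof of Proposition 1.** A measurement of the perturbed signals equals $\Phi Y^k$ plus Gaussian noise of covariance $I_m+\sigma^2\Phi\Phi^T$. After whitening, it is a measurement of $Y^k$ of the form (1). By data processing, its information about the perturbed signals is at least its information about $Y^k$. Thus $V_k^\sigma\le V_k$.

For fixed $k$ and $\Phi$, Lemma 1(d) shows that the perturbation changes each of $h(\tilde Y)$ and $h(\tilde Y|X^k)$ by at most $\frac12\log\det(I_m+\sigma^2\Phi\Phi^T)$. The ITM of each fixed design therefore converges as $\sigma\to0$. Taking suprema gives $\liminf V_k^\sigma\ge V_k$, including for $k=\infty$. □

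**Proof of Theorem 1.** Since $1\le\dim\mathcal A_s\le(s+1)^{|\mathcal D|}$, these dimensions cannot grow geometrically. Hence Step 1 is possible. Substituting $Y=c_T+D$ in (8) gives

$$Z=z_0+\sum_{t,l}\delta_{t,l}\sum_a\gamma_aS_{t,a,l}+\nu, \tag{14}$$

where $z_0$ is a constant and

$$S_{t,a,l}=\sum_iw_i\mathbf 1\{T_{a,l,i}=t\},\qquad \nu=\sum_{a,l,i}\gamma_aw_i(D_{a,l,i})_l.$$

We first bound the within-cell information. The numbers $\gamma_ad$, for $d\in\mathcal D$, generate a finitely generated additive subgroup of $\mathcal A_{s+1}$. This subgroup is free of rank $G'\le(1+\tau)G$. Fix a $\mathbb Z$-basis for it, and let $\kappa$ bound the absolute values of the coordinates of the generators. Neither $G'$ nor $\kappa$ depends on $L$. The coordinates of $\nu$ are integers of absolute value at most $\kappa kQ$. Therefore, as $L\to\infty$,

$$H(Z|T^k)\le H(\nu)\le G'\log(2\kappa kQ+1)\le(1+\tau)\frac{ku}{n}+O(\log L). \tag{15}$$

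Next we bound the missing feature information. In (14), both $\nu$ and the sums $\sum_a\gamma_aS_{t,a,l}$ lie in $\mathbb F$. Since $T$ is alignable, $Z$ determines each of these sums. Since the $\gamma_a$ are independent over $\mathbb Q$, it determines every $S_{t,a,l}$.

The weights are chosen by the usual random hashing argument. Let $B$ consist of $L$ independent Bernoulli$(p)$ bits. Let $\mathcal T$ be a typical set, of probability $1-o(1)$ and size at most $2^{L(H_2(p)+o(1))}$. For each fixed $w$,

$$H(B|\langle w,B\rangle)\le1+L\,P(B\notin\mathcal T)+\mathbb E\Big[\mathbf 1\{B\in\mathcal T\}\log\#\{b'\in\mathcal T:\langle w,b'\rangle=\langle w,B\rangle\}\Big].$$

If $w$ is uniform on $\{1,\dots,Q\}^L$, two distinct binary vectors have the same hash with probability at most $1/Q$. By Jensen's inequality, the average of the right side over $w$ is at most

$$\log(1+|\mathcal T|/Q)+o(L)\le L(H_2(p)-u)_++o(L).$$

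Sum these bounds over $p=\pi_1,\dots,\pi_r$, and fix a $w$ for which the sum of the conditional entropies is at most its average. The cell indicators determine $T^k$, so summing over the $Gn$ pairs $(a,l)$ gives

$$H(T^k|Z)\le k\sum_{t=1}^r(H_2(\pi_t)-u)_++o(k). \tag{16}$$

Fix $\tau$ small and then $L$ large. The variable $Z$ takes finitely many values. In both measurement models, $\tilde Y/\alpha\to Z$ in probability as $\alpha\to\infty$, so $H(Z|\tilde Y)\to0$ by Fano's inequality. We also have

$$H(T^k|\tilde Y)\le H(T^k|Z)+H(Z|\tilde Y),\qquad I(Y^k;\tilde Y|T^k)\le H(Z|T^k).$$

Together with (15) and (16), this proves (4).

Finally, put $e=H(T^k|\tilde Y)$. Then

$$I(X^k;\tilde Y)\ge kI(X;T)-e,\qquad I(Y^k;\tilde Y)=kH(T)-e+I(Y^k;\tilde Y|T^k).$$

Substituting in (2), using (4), and letting $\eta\to0$ gives (5). □

**Proof of Corollary 1.** Consider the coordinates of $c_0$, of the vectors $c_t-c_0$, and of the vectors $y-c_{f(y)}$ for all remaining points $y$. They are obtained from the coordinates of the constellation by an invertible integer linear map, so they are algebraically independent. The last group generates $\mathbb F$. Hence $T$ is alignable, and (5) with $u=1$ gives (6).

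The strong functional representation lemma [19] states that one can write $W=f(Y,\Omega)$, with $\Omega$ independent of $Y$ and

$$H(W|\Omega)\le R+\log(R+1)+4.$$

Take $\Omega$ independent of $(X,Y)$. Then $I(X;W|\Omega)\ge I(X;W)$. Averaging over the deterministic features $f(\cdot,\omega)$ gives $V_{\rm det}\ge I(X;W)-\beta H(W|\Omega)$. Now (7) follows from (6). □

**Proof of Theorem 2.** Let $A_i=(X_j,J_j)_{j\ne i}$. Independence of the samples gives

$$I(X^k;\tilde Y)=\sum_iI(X_i;\tilde Y,X^{i-1})\le\sum_iI(X_i;\tilde Y|A_i).$$

The $Y_i$ are independent given $(X^k,J^k)$, and so

$$\begin{aligned}I(Y^k;\tilde Y|X^k)&\ge I(Y^k;\tilde Y|X^k,J^k)\ge\sum_iI(Y_i;\tilde Y|X_i,J_i,A_i)\\&\ge\sum_iI(Y_i;\tilde Y|X_i,A_i)-kH(J|X).\end{aligned}$$

Given $A_i$, the vector $\sum_{j\ne i}\Phi_jY_j+N$ is a nondegenerate Gaussian, independent of $(X_i,Y_i)$. After centering and whitening, $\tilde Y$ is thus a separate measurement of sample $i$. It follows that

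$$(1-\beta)I(X_i;\tilde Y|A_i)-\beta I(Y_i;\tilde Y|X_i,A_i)\le V_1(\beta).$$

Summing over $i$ and using (2) proves (9). □

**Proof of Theorem 3.** The label is a function of $Y$, which gives $V_{\rm IB}=1-\beta$. The feature $T=X$ is alignable with $\mathbb F=\mathbb Q$. Theorem 1 with $u=1$, together with the design $\Phi=0$, gives the lower bound in (10).

For the converse, let $C=I(Y^k;\tilde Y|X^k)=\mathcal I(U^k)$, and let $e_l$ be the $l$th unit vector. Condition on all binary digits of $U^k$ except the lowest digit of coordinate $l$ in each sample. The remaining digits are independent fair bits, so $\mathcal I(X^ke_l)\le C$. By Lemma 1(b) and $\|\delta\|_2\le1$,

$$I(X^k;\tilde Y)\le I(X^k;\tilde Y|U^k)=\mathcal I(X^k\delta)\le\sum_l\mathcal I(X^ke_l)\le nC.$$

Thus $\mathcal{ITM}\le(1-\beta-\beta/n)I(X^k;\tilde Y)$. Since $0\le I(X^k;\tilde Y)\le k$, this proves (10).

To prove (11), let $F(s)$ be the information in the scalar channel $\sqrt s\,U'+N$, with $U'$ uniform on $\{0,\dots,2^b-1\}$. We claim that for some $\theta_b>0$,

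$$F(s)\ge b\,g(\theta_bs)\qquad\text{for all }s\ge0. \tag{17}$$

Rounding recovers $U'$ with error probability at most $2e^{-s/8}$. Fano's inequality therefore gives $b-F(s)\le e^{-s/9}$ for large $s$. On the other hand, $H_2(p)\ge2\min\{p,1-p\}$ gives

$$1-g(s/4)\ge2P(N>\sqrt s/4)=e^{-s/32+o(s)}.$$

Hence $F(s)\ge b\,g(s/4)$ for all $s\ge s_0$, for some $s_0>0$. For $s\le s_0$, concavity gives $F(s)\ge sF(s_0)/s_0$. Since $g(t)\le t$, (17) holds with $\theta_b=\min\{1/4,F(s_0)/(bs_0)\}$.

Now let $k=1$, and let $a$ be the largest column norm of $\Phi$. Then $I(X;\tilde Y)\le g(\|\Phi\delta\|^2)\le g(\theta_ba^2)$. Conditioning on the coordinates of $U$ belonging to the other columns gives $C\ge F(a^2)$. So $C\ge b\,I(X;\tilde Y)$, which yields the upper bound in (11). Measuring the first coordinate with increasing gain makes the ITM tend to $1-\beta(b+1)$, which yields the lower bound. □

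**Proof of Theorem 4.** Let $T=0$ on the support of $P_0$, and let $T=j$ at $v_j$. Put $\ell=\varepsilon\log(1/\varepsilon)$. Both $I(X;T)$ and $H(T)$ equal $\ell+O(\varepsilon)$, and $H_2(\varepsilon a_j)=a_j\ell+O(\varepsilon)$. For a generic constellation, (5) with $u\ell$ in place of $u$ gives $V_\infty\ge\ell\psi(\beta)-O(\varepsilon)$.

We turn to the converse. All implied constants below are independent of $k$ and $\Phi$. Choose affinely independent points $y_0,\dots,y_n$ in the support of $P_0$, and set

$$d_l=y_l-y_0,\qquad q=\tfrac12\min_{0\le l\le n}P_0(y_l).$$

For $\varepsilon\le1/2$, each $y_l$ has probability at least $q$. Let $C=\mathcal I(Y^k|T^k)$ and $B_j=(\mathbf 1\{T_i=j\})_{i\le k}$. We use the standard bound

$$I(A;A')\le\sum_aP(A=a)\,D\big(P_{A'|A=a}\,\|\,P_{A'|A=0}\big). \tag{18}$$

*Step 1: a rare displacement along $d_l$ is no more visible than the background.* We claim that, for every fixed real $K$,

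$$\mathcal I(KB_jd_l)\le C+O(k\varepsilon). \tag{19}$$

Fix a positive integer $R\ge K^2$. Let $S_1,\dots,S_k$ be independent Binomial$(R,\varepsilon a_j)$ variables. Lemma 1(c) gives $\mathcal I(KB_jd_l)\le\mathcal I(Sd_l)$.

Define side variables independently for each $i$. Put $A_i=*$ if $S_i=1$. Put $A_i=*$ with probability $q$ if $S_i=0$. In all other cases put $A_i=S_i$. The event $\{S_i\ge2\}$ has probability $O(\varepsilon^2)$. Conditioning on its indicator and applying (18) on its complement gives

$$I(S_i;A_i)\le P(S_i=1)\log(1/q)+O(\varepsilon^2\log(1/\varepsilon))=O(\varepsilon).$$

By Lemma 1(a), $\mathcal I(Sd_l)\le\mathcal I(Sd_l|A^k)+O(k\varepsilon)$.

Let $p_0=qP(S_i=0)$ and $p_1=P(S_i=1)$. Both are at most $q$ for small $\varepsilon$. We can therefore define a randomized function $A_i'$ of $Y_i$ such that

$$P(A_i'=*,\,Y_i=y_0)=p_0,\qquad P(A_i'=*,\,Y_i=y_l)=p_1,$$

and $A_i'=Y_i$ otherwise.

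The set of starred positions has the same distribution in the two constructions. Given the side variables, both $Sd_l$ and $Y^k$ are known shifts of a vector that is zero off this set. On this set, its blocks are independent Bernoulli$(p_1/(p_0+p_1))$ multiples of $d_l$. Since $A_i'$ determines $T_i$, we obtain

$$\mathcal I(Sd_l|A^k)=\mathcal I(Y^k|A'^k)\le C.$$

This proves (19).

*Step 2: decomposition of the signal.* Let $\xi_0=((Y_i-y_0)\mathbf 1\{T_i=0\})_{i\le k}$. Then $\mathcal I(\xi_0|T^k)=C$, and (18) gives $I(T^k;\xi_0)\le k\varepsilon\log(1/q)$. Thus $\mathcal I(\xi_0)\le C+O(k\varepsilon)$.

Fix $0<\eta<\beta$, and put $\xi_j=\sqrt{r/\eta}\,B_j(v_j-y_0)$. Clearly $\mathcal I(\xi_j)\le kH_2(\varepsilon a_j)$. Since the $d_l$ form a basis, we may also write $\xi_j=\sum_ln^{-1/2}K_{jl}B_jd_l$, with constants $K_{jl}$ independent of $\varepsilon$. Lemma 1(b) and (19) then give

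$$\mathcal I(\xi_j)\le\min\{ka_j\ell,\;nC\}+O_\eta(k\varepsilon).$$

Up to a constant shift, $Y^k=\xi_0+\sqrt{\eta/r}\sum_{j\ge1}\xi_j$. Another application of Lemma 1(b) yields

$$I(T^k;\tilde Y)=\mathcal I(Y^k)-C\le\eta C+(1+\eta)\sum_j\min\{ka_j\ell,nC\}+O_\eta(k\varepsilon).$$

Since $X$ is a function of $T$, we have $\mathcal{ITM}\le(1-\beta)I(T^k;\tilde Y)-\beta C$. With $u=nC/(k\ell)$, it follows that

$$\frac{\mathcal{ITM}}{k\ell}\le(1-\beta)\sum_j\min\{a_j,u\}-\frac{(\beta-\eta)u}{n}+\eta+O_\eta\Big(\frac1{\log(1/\varepsilon)}\Big).$$

The part depending on $u$ is maximized in $[0,1]$. The right side is therefore at most $\psi(\beta)+2\eta+o(1)$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves (12).

*Step 3: separate measurement.* Let $k=1$, and let $\|\Phi\|$ denote the operator norm. By (18) and convexity of relative entropy,

$$I(X;\tilde Y)\le\min\{H_2(\varepsilon),\,c_1\varepsilon\|\Phi\|^2\}.$$

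Using the side variable $A'$ with $p_0=p_1=q$ gives

$$I(Y;\tilde Y)\ge2q\max_lg(\|\Phi d_l\|^2)\ge c_2\min\{1,\|\Phi\|^2\}.$$

Here $c_1,c_2>0$ do not depend on $\varepsilon$ or $\Phi$. For small $\varepsilon$, every $\Phi$ thus satisfies $I(X;\tilde Y)\le\beta I(Y;\tilde Y)$, and $V_1(\beta)=0$. □

**Proof of Theorem 5.** Let $P_0,P_1$ be the class distributions. Almost surely the constellation is generic for every $M$, and both $P_x$ converge to $\mathcal N(0,I_n)$ in the quadratic Wasserstein distance. Fix such a realization. The label is then a function of $Y$. This gives $V_{\rm IB}=1-\beta$, and Corollary 1 gives the lower bound in (13).

For any coupling $(Y^0,Y^1)$ of $P_0$ and $P_1$, the source can be generated as

$$Y_i=Y_i^0+X_i\Delta_i,\qquad \Delta_i=Y_i^1-Y_i^0,$$

with the pairs independent of one another and of $X^k$. Revealing the pairs gives

$$I(X^k;\tilde Y)\le\mathcal I(X^k\Delta|\Delta). \tag{20}$$

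*Part (i).* Take $k=1$ and $a=\|\Phi\|$. An optimal coupling in (20) gives $I(X;\tilde Y)\le\min\{1,a^2\omega_M^2\}$, where $\omega_M\to0$ is the Wasserstein distance between the classes.

Projecting $\tilde Y$ on a top left singular vector of $\Phi$ gives $I(Y;\tilde Y)\ge F_M(a^2)$, where

$$F_M(s)=\inf_{\|v\|=1}I(v^TY;\sqrt s\,v^TY+N).$$

For any sequence of unit vectors $v_M$, the law of $v_M^TY$ converges weakly to $\mathcal N(0,1)$. Lower semicontinuity of mutual information gives $\liminf_MF_M(s)\ge\frac12\log(1+s)$.

Choose $s_0$ with $\frac12\log(1+s_0)>1/\beta$. For large $M$, we have $\beta F_M(s_0)\ge1$ and $s_0\omega_M^2\le1$. Monotonicity and concavity then give, for every $\Phi$,

$$\beta I(Y;\tilde Y)\ge\min\{1,a^2/s_0\}\ge I(X;\tilde Y).$$

*Part (ii).* Let $\mu_x$ be the law of the difference of two independent draws from $P_x$. Put $\mu=(\mu_0+\mu_1)/2$ and $C=I(Y^k;\tilde Y|X^k)$.

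We first prove a comparison, by an argument familiar from correlation gaps for submodular functions [23]. Let $E=(E_1,\dots,E_k)$ be independent of $X^k$. Its blocks may be arbitrarily dependent, but suppose that the law of each is at most $\rho\mu$. We claim that

$$\mathcal I(X^kE|E)\le(1+\rho)C. \tag{21}$$

A sample of the source can be generated by drawing its class, drawing two independent points from that class, and choosing between them with a fair bit $B_i$. Let $D_i$ now denote the difference of the two points. The $D_i$ are i.i.d. with law $\mu$. Revealing the classes and the two points shows that $\mathcal I(BD|D)\le C$.

Take a copy of $(B,D)$ independent of $(X^k,E)$, and fix values $D=d$ and $E=e$. Let $\iota_i$ insert a vector in block $i$. Define

$$\zeta_i=\sum_{j\le i}B_j\iota_j(d_j),\qquad \varphi_i(d_{<i},e_i)=\mathcal I\big(\zeta_{i-1}+X_i\iota_i(e_i)\big)-\mathcal I(\zeta_{i-1})\ge0.$$

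Adding the terms $X_i\iota_i(e_i)$ one at a time and applying Lemma 1(d) gives

$$\mathcal I(X^ke)\le\mathcal I(\zeta_k+X^ke)\le\mathcal I(\zeta_k)+\sum_i\varphi_i(d_{<i},e_i).$$

The assumption on the marginals gives $\mathbb E\varphi_i(D_{<i},E_i)\le\rho\,\mathbb E\varphi_i(D_{<i},D_i)$. The sum $\sum_i\varphi_i(d_{<i},d_i)$ telescopes to $\mathcal I(\zeta_k)$. Averaging proves (21).

Next, draw independent auxiliary vectors $o_0\sim P_0$, $o_1\sim P_1$ and $t_1,\dots,t_s\sim\mu$, where $s=2n+2$. Put $\delta=o_1-o_0$ and $\Gamma=\sum_lt_lt_l^T$. Let $\mathcal E$ be the event that $\Gamma$ is nonsingular and $\delta^T\Gamma^{-1}\delta<2$.

In the Gaussian limit, $\delta$ and the $t_l$ are independent $\mathcal N(0,2I_n)$ vectors. The mean of the inverse Wishart distribution then gives

$$\mathbb E[\delta^T\Gamma^{-1}\delta]=\frac{n}{s-n-1}<1.$$

By Markov's inequality, $\mathcal E$ has probability greater than $1/2$ in that limit. Since $\mathcal E$ is open, $P(\mathcal E)\ge1/2$ for all large $M$. On $\mathcal E$ we have $\delta=\sum_lc_lt_l$, with $c_l=t_l^T\Gamma^{-1}\delta$ and $\sum_lc_l^2<2$.

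Draw the auxiliary vectors conditionally on $\mathcal E$, independently of the source, and use the same vectors for all $k$ samples. Then

$$\Delta_i=(Y_i^1-o_1)+(o_0-Y_i^0)+\sum_{l=1}^sc_lt_l.$$

Each of the first two terms has law at most $4\mu$, and each $t_l$ has law at most $2\mu$. The squared coefficients of the $s+2$ terms sum to less than $4$. Apply Lemma 1(b) with all these vectors fixed, and then average using (21). With (20), this gives

$$I(X^k;\tilde Y)\le4(5+5+3s)\,C=(24n+64)\,C.$$

Substituting in (2) and using $I(X^k;\tilde Y)\le k$ proves the upper bound in (13). □

## References

[1] L. Wang, M. Chen, M. Rodrigues, D. Wilcox, R. Calderbank, and L. Carin, "Information-theoretic compressive measurement design," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 6, 2017.

[2] Z. Nenadic, "Information discriminant analysis: Feature extraction with an information-theoretic objective," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, no. 8, 2007.

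[3] N. Tishby, F. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf.*, 1999.

[4] H. Witsenhausen and A. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inform. Theory*, vol. 21, no. 5, 1975.

[5] G. Pichler and G. Koliander, "Information bottleneck on general alphabets," arXiv:1801.01050, 2018.

[6] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[7] A. Painsky and N. Tishby, "Gaussian lower bound for the information bottleneck limit," arXiv:1711.02421, 2017.

[8] D. Park, J. Fahs, and M. Assaad, "On the information bottleneck for stable variables," arXiv:2610.08007, 2026.

[9] D. Strouse and D. Schwab, "The deterministic information bottleneck," *Neural Comput.*, vol. 29, no. 6, 2017.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inform. Theory*, vol. 25, no. 2, 1979.

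[11] B. K. Dey, S. Jaggi, and M. Langberg, "'Real' Slepian-Wolf codes," arXiv:0810.1424, 2008.

[12] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[13] V. Cadambe and S. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inform. Theory*, vol. 54, no. 8, 2008.

[14] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inform. Theory*, vol. 55, no. 11, 2009.

[15] A. Motahari, S. Oveis-Gharan, M. Maddah-Ali, and A. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inform. Theory*, vol. 60, no. 8, 2014.

[16] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inform. Theory*, vol. 61, no. 1, 2015.

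[17] T. Gou and S. Jafar, "Degrees of freedom of the $K$ user $M\times N$ MIMO interference channel," *IEEE Trans. Inform. Theory*, vol. 56, no. 12, 2010.

[18] A. Khisti, "Interference alignment for the multi-antenna compound wiretap channel," arXiv:1002.4548, 2010.

[19] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, no. 11, 2018.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, 2005.

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[22] M. Madiman, "On the entropy of sums," in *Proc. IEEE Inform. Theory Workshop*, 2008.

[23] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, vol. 60, no. 1, 2012.
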